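\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lag}{\mathcal{L}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{The cost of nonconvex lower-level constraints\\ in bilevel gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bilevel stochastic gradient methods converge at the same rates with and without nonconvex lower-level constraints, provided that the lower-level KKT matrix has a uniformly bounded inverse and an accurate lower-level solution is supplied at each iteration. We determine what it costs to supply this solution.

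We consider smooth equality constrained lower levels with a unique KKT point, exactly evaluated constraints, and objective gradients of variance $\sigma^2$. The inverse KKT matrix has norm at most $\kappa$ at all primal points and all multipliers of norm at most $R$, and the optimal multipliers have norm at most $R/2$. For large $\kappa$ and in high dimension, carrying a known solution over an upper-level distance $D\gtrsim\max\{1,R/\kappa\}$, to accuracy $R/2$, takes
\[
\frac{\kappa D}{R}\Big(\sqrt{\kappa}+\frac{\sigma^2\kappa^2}{R^2}\Big)
\]
first-order queries, up to a constant factor if $\sigma=0$ and a logarithmic factor otherwise. A preconditioned accelerated method of multipliers attains this bound. No randomized method improves on it, even to solve to a fixed accuracy a bilevel problem with one constraint, one upper-level variable, and a strongly convex true objective. Without a warm start, the cost jumps from that of strongly convex minimization to exponential in the dimension when the initial KKT residual passes the order $R/\kappa$.
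\end{abstract}

\section{Introduction}

Gradient methods for bilevel optimization alternate between two tasks. They solve a lower-level (LL) problem approximately, and they use the result to update the upper-level (UL) variables. In this paper, we study the first task for the problem
\begin{equation}\label{blp}
\min_{x\in X}\; f(x)=f_u(x,y(x)),\qquad y(x)=\argmin_{y\in\R^m}\,\{f_\ell(x,y)\;:\;c(x,y)=0\},
\end{equation}
where $X\subseteq\R^n$ is closed and convex and $c$, with values in $\R^p$, may be nonlinear. Let $\Lag(x,y,z)=f_\ell(x,y)+z^\top c(x,y)$ be the LL Lagrangian and let $w=(y,z)$. The KKT map and its Jacobian with respect to $w$ are
\[
G(x,w)=\begin{pmatrix}\nabla_y\Lag\\ c\end{pmatrix},\qquad
K(x,w)=\begin{pmatrix}H&A^\top\\ A&0\end{pmatrix},\qquad H=\nabla^2_{yy}\Lag,\quad A=\nabla_yc^\top .
\]
The primal-dual LL solution is denoted by $w(x)=(y(x),z(x))$.

\subsection{Nonconvex lower-level constraints}

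Giovannelli, Kent, and Vicente~\cite{GKV} extended the bilevel stochastic gradient (BSG) method to LL problems with nonconvex constraints. In place of strong convexity, they ask that $K^{-1}$ be bounded at all points, with bounded multipliers \cite[Assumptions 3.4 and 3.6]{GKV}. They obtain the same rates as in the unconstrained case, for instance $1/k$ when $f$ is strongly convex. These rates count UL iterations, and they presuppose an approximation to $w(x_k)$ whose error is of the order of the stepsize \cite[Assumption 3.9]{GKV}. The procedures proposed for computing it \cite[Section 4.4]{GKV} are designed for convex LL problems.

It is natural to ask whether the two cases also agree in total cost. Suppose that the LL problem is unconstrained, $1$-smooth, and $1/\kappa$-strongly convex, and that its gradients are observed with variance $\sigma^2$. After a UL move of length $D$, accuracy $\alpha$ is then restored with
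\begin{equation}\label{convexcost}
O\big(\sqrt\kappa\,\log(2+\kappa D/\alpha)+\sigma^2\kappa^2/\alpha^2\big)
\end{equation}
gradients~\cite{GL}. To pose the question in the constrained case, one must say for which multipliers $\|K^{-1}\|\le\kappa$ is required. If it is required for all of them, the constraints are affine in $y$ (Proposition~\ref{prop:rigid}). We therefore require it for all $y\in\R^m$ and all $\|z\|\le R$, and we keep $R$ as a parameter.

\subsection{Lower bounds and continuation methods}

Lower bounds for bilevel problems with a strongly convex LL objective are by now well developed, both for exact oracles~\cite{JL,CJZ} and for stochastic ones~\cite{KKL,GWY,PY}. Upper bounds for linear LL constraints are given in~\cite{Kor,Kha}. In all these settings, the LL problem is easy to solve at any given $x$. General smooth nonconvex LL problems are intractable~\cite{BLPV1}, and intermediate regularity conditions have been studied in~\cite{BLPV2,JHHZ}. In particular, it is shown in~\cite{JHHZ} that linear independence and strict complementarity at every $x$ freeze the active set.

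Following $w(x)$ as $x$ varies is the subject of continuation methods~\cite{AG}, including versions based on augmented Lagrangians~\cite{ZA,HJ}. With derivatives bounded by one, Kantorovich's theorem guarantees UL steps of order $\kappa^{-2}$, so that Newton continuation covers a distance $D$ with $O(\kappa^2D)$ linear solves. We are not aware of earlier matching oracle bounds for this task.

The closest hardness result is due to Su, Zhang, and Zhao~\cite{SZZ}. They prove that finding the unique stationary point of a function with uniformly nondegenerate Hessian on the unit ball can require exponentially many queries of any order. Our cold start lower bound is a counterpart of theirs for Lagrangians, with unrestricted primal variables and queries and with a single bounded multiplier. Our main result concerns warm starts, where the cost is polynomial.

\subsection{Contributions of the paper}

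All results are stated under Assumptions~\ref{as:smooth}--\ref{as:inv} below, with exact evaluations of $c$ and $\nabla c$.

The first contribution is a tight bound for warm starts (Theorems~\ref{th:upper} and~\ref{th:lower}). For large $\kappa$ and $m$ and for $D\gtrsim\max\{1,R/\kappa\}$, a nonconvex constraint multiplies the cost~\eqref{convexcost} of reaching accuracy $R/2$ by $\kappa D/R$, up to logarithms. When $R=1$ and $\sigma=0$, the complexity is $\Theta(\kappa^{3/2}D)$ gradient evaluations, which is smaller than the Newton continuation count above. The lower bound applies to randomized algorithms and to problem~\eqref{blp} itself, with $n=p=1$ and $f$ strongly convex. Thus, the agreement between the constrained and unconstrained rates of~\cite{GKV} cannot be extended to total cost.

The second contribution is a threshold for cold starts (Corollary~\ref{cor:cold} and Theorem~\ref{th:cold}). From a point $(y_0,0)$ with KKT residual at most $R/(2\kappa)$, the LL problem is as cheap as a strongly convex one, up to a logarithm. If the residual may be larger by an absolute constant factor and $\kappa$ exceeds an absolute constant, then $e^{\Omega(m)}$ exact queries of any order are needed.

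The proofs borrow several known devices. The upper bound combines the method of multipliers~\cite{Ber} with clipped accelerated stochastic gradients~\cite{GDG}. The lower bounds use tridiagonal quadratics~\cite{Nes}, gated chains~\cite{CDHS} and their interleaving with quadratic chains~\cite{LTZJ}, rarely informative oracles~\cite{Arj}, and the Gaussian simulation of adaptive queries~\cite{Che}. What we add is a convex basin whose size does not depend on the Lipschitz constant of the Hessians, a constraint that hides nonconvexity from the KKT matrix, and a chain with no spurious critical points.

\subsection{Organization of this paper}

Section~\ref{sec:method} describes the tracking method, Section~\ref{sec:ass} gives the assumptions and their consequences, and Section~\ref{sec:upper} bounds the cost of the method. The lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:end} lists open questions. Two proofs are deferred to the appendices. Norms are Euclidean or operator norms, and $C$ is an absolute constant that may change from line to line.

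\section{The tracking method}\label{sec:method}

\subsection{Oracle and scaling}

A \emph{first-order query} at $(x,y)$ returns $c$ and $\nabla c$ exactly, together with an unbiased estimate of $\nabla f_\ell$ with mean squared error at most $\sigma^2$. Each query uses fresh randomness. A \emph{second-order query} also returns $\nabla^2c$ and an estimate of $\nabla^2f_\ell$ with the same two properties. The function $f_u$ is known.

Replacing $f_\ell$ and $c$ by $R^{-2}f_\ell(Rx,Ry)$ and $R^{-1}c(Rx,Ry)$ leaves $K$ unchanged and divides distances, multipliers, residuals, and gradient errors by $R$. We state the theorems for general $R$, and we take $R=1$ in the method, the lemmas, and the proofs.

\subsection{The method}

Let $\rho=10\kappa$. Given $(x,z)$, define the augmented Lagrangian, the multiplier update, and the metric
\[
\Phi(y)=\Lag(x,y,z)+\frac\rho2\|c(x,y)\|^2,\qquad \lambda(y)=z+\rho\,c(x,y),\qquad M(y)=I+\kappa A(x,y)^\top A(x,y).
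\]
Algorithm~\ref{alg} moves $x$ in steps of order $1/\kappa$. One pass through its three steps is called a \emph{stage}.

\begin{algorithm}[H]
\caption{Tracking method}\label{alg}
\medskip
\textbf{Input:} $x_0,x_1\in X$, $(y,z)=w(x_0)$, and $\alpha\in(0,1]$. Set $x=x_0$ and $\eta=10^{-3}$.

\smallskip\textbf{Repeat}
\begin{itemize}
\item[] \textbf{Step 1.} Update $y$ by applying to $\Phi$ the accelerated scheme~\eqref{agd}, with tolerance $\eta$ and preconditioned by the current $M(y)$.
\item[] \textbf{Step 2.} Set $z\leftarrow\lambda(y)$.
\item[] \textbf{Step 3.} If $x\ne x_1$, move $x$ toward $x_1$ by $\min\{\eta/(40\kappa),\|x_1-x\|\}$. Otherwise, halve $\eta$ if $\eta>\alpha$, and return $(y,z)$ if not.
\end{itemize}
\end{algorithm}

\section{Assumptions, convexity, and sensitivity}\label{sec:ass}

\subsection{General assumptions}

Let $\kappa\ge1$ and $R\ge1$. The following are quantitative versions of \cite[Assumptions 3.4--3.6]{GKV}.

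\begin{assumption}[Smoothness]\label{as:smooth}
The functions $f_\ell$ and $c$ are twice differentiable in $(x,y)$. For every unit vector $\zeta\in\R^p$, one has $\|\nabla^2f_\ell\|\le1$, $\|\nabla c\|\le1$, and $\|\nabla^2(\zeta^\top c)\|\le1/R$, and both Hessians are $1$-Lipschitz.
\end{assumption}

Up to constants, the bound $1/R$ says that $\nabla^2\Lag$ is bounded for $\|z\|\le R$, as in \cite[Remark 3.1]{GKV}.

\begin{assumption}[Unique solution]\label{as:unique}
For each $x\in X$, the system $G(x,w)=0$ has exactly one solution $w(x)$ in $\R^m\times\R^p$. The point $y(x)$ is the global LL minimizer, and $\|z(x)\|\le R/2$.
\end{assumption}

Convexity of $\Lag$ or of the feasible set is mentioned in~\cite{GKV} as an optional way to ensure uniqueness. We assume uniqueness itself.

\begin{assumption}[Uniform invertibility]\label{as:inv}
One has $\|K(x,y,z)^{-1}\|\le\kappa$ for all $x\in X$, $y\in\R^m$, and $\|z\|\le R$.
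\end{assumption}

Since $\|\nabla_xG\|\le3$ for $\|z\|\le R$, the map $w(\cdot)$ is continuously differentiable and $3\kappa$-Lipschitz.

Nothing is lost by considering only equalities. In the KKT matrix of~\cite{GKV}, the row of an inequality $c_i\le0$ vanishes when $z_i=c_i=0$. If that matrix is invertible for $z=0$ and all $y$, then $c_i(x,\cdot)$ has no zero. It is then negative everywhere, and the inequality is redundant.

\begin{proposition}\label{prop:rigid}
Under Assumptions~\ref{as:smooth}--\ref{as:inv},
\begin{equation}\label{key}
H(x,y,z)+\kappa A(x,y)^\top A(x,y)\succeq\kappa^{-1}I\qquad\text{for all }x\in X,\ y\in\R^m,\ \|z\|\le R.
\end{equation}
If the bound of Assumption~\ref{as:inv} holds for all $z\in\R^p$, then $c(x,\cdot)$ is affine.
\end{proposition}

\begin{proof}
At $w(x)$, the nonsingularity of $K$ and the second-order necessary conditions show that $A$ has full row rank and that $H$ is positive definite on $\ker A$. So $K$ has $m$ positive and $p$ negative eigenvalues there \cite[Theorem 16.3]{NW}. By connectedness, this holds for all $y$ and $\|z\|\le R$. It also holds for $K-tI$ if $0<t<1/\kappa$. The Schur complement $H-tI+A^\top A/t$ of the block $-tI$ is therefore positive definite, and $t\to1/\kappa$ gives~\eqref{key}. In the last case, \eqref{key} holds for all $z$. Its left-hand side is affine in $z$ and bounded below, hence constant in $z$, which means that $\nabla^2_{yy}c=0$.
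\end{proof}

\subsection{The basin of the augmented Lagrangian}

Call $(x,z)$ \emph{admissible} if $x\in X$ and $\|z-z(x)\|\le1/2$. Consider the equation
\[
G(x,\hat y,\hat z)=(0,(\hat z-z)/\rho)
\]
in the unknown $\hat w=(\hat y,\hat z)$. It is solved by $w(x)$ when $z=z(x)$, and its Jacobian has an inverse of norm at most $10\kappa/9$ while $\|\hat z\|\le1$. Continuation along the segment from $z(x)$ to $z$ thus gives a solution, continuously differentiable in $(x,z)$, with
\begin{equation}\label{center}
\|\hat w-w(x)\|\le\|z-z(x)\|/9 .
\end{equation}
In particular, $\|\hat z\|\le3/5$, $\lambda(\hat y)=\hat z$, and $\nabla\Phi(\hat y)=0$. We omit the argument $x$ when it is fixed, and we define
\[
\mathcal T=\{y:\|\lambda(y)-\hat z\|\le1/5\},\qquad E(y)=\Phi(y)-\Phi(\hat y),
\]
\[
\B(\eta)=\B_{x,z}(\eta)=\{y:[\hat y,y]\subset\mathcal T,\ \kappa E(y)\le\eta^2\}.
\]
On $\mathcal T$, one has $\|\lambda(y)\|\le4/5$. Since $\nabla^2\Phi(y)=H(y,\lambda(y))+\rho A^\top A$, inequality~\eqref{key} yields
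\begin{equation}\label{hess}
\kappa^{-1}M(y)\preceq\nabla^2\Phi(y)\preceq10M(y)\qquad\text{for }y\in\mathcal T .
\end{equation}

\begin{lemma}\label{lem:basin}
Let Assumptions~\ref{as:smooth}--\ref{as:inv} hold, let $(x,z)$ be admissible, and let $0<\eta\le1/30$. Write $\gamma(y)=\sqrt{\kappa E(y)}$.
\begin{itemize}
\item[(a)] If $[\hat y,y]\subset\mathcal T$, then $E(y)\ge0$ and $\|(y,\lambda(y))-\hat w\|\le5\gamma(y)$.
\item[(b)] The set $\B(\eta)$ is convex. If $(x,z,y)$ moves continuously with $(x,z)$ admissible, then $y$ can leave $\B_{x,z}(\eta)$ only through a point of this set where $\gamma=\eta$.
\item[(c)] Let $y\in\B_{x,z}(\eta)$, and let the segment from $(x,z)$ to $(x',z')$ be admissible. If $\eta'=\eta+6\kappa\|x'-x\|+\|z'-z\|/4$ is less than $1/30$, then $y\in\B_{x',z'}(\eta')$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\Psi(y)=\Lag(y,\hat z)+\frac\kappa2\|c(y)-c(\hat y)\|^2$. Then $\nabla\Psi(\hat y)=0$, and $\nabla^2\Psi\succeq\kappa^{-1}I$ on $\mathcal T$ by~\eqref{key}. Moreover, $E(y)=\Psi(y)-\Psi(\hat y)+\frac{9\kappa}2\|c(y)-c(\hat y)\|^2$. Hence
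\[
\kappa E(y)\ge\tfrac12\|y-\hat y\|^2+\tfrac9{200}\|\lambda(y)-\hat z\|^2 .
\]

(b) If $y\in\B(\eta)$, then $\Phi$ is convex on $[\hat y,y]$, so this segment lies in $\B(\eta)$. By (a), $\|\lambda-\hat z\|\le1/6$ along it. The condition $[\hat y,y]\subset\mathcal T$ therefore survives small changes of $(x,z,y)$. Both conditions defining $\B(\eta)$ are closed, and the second claim follows.

For convexity, take $y_1,y_2\in\B(\eta)$ and consider the triangle with vertices $\hat y$ and $\hat y+t(y_i-\hat y)$, $i=1,2$. While this triangle lies in $\mathcal T$, the function $\Phi$ is convex on it. It then lies in $\B(\eta)$, and so in the interior of $\mathcal T$. Thus $t$ can be increased from $0$ to $1$.

(c) Since $\nabla\Phi(\hat y)=0$, we have $\nabla_zE=c(y)-c(\hat y)$ and $\nabla_xE=\nabla_x\Lag(y,\lambda(y))-\nabla_x\Lag(\hat y,\hat z)$. While $y\in\B(1/30)$, part (a) gives $\|\nabla_zE\|\le\gamma/(2\kappa)$ and $\|\nabla_xE\|\le2\|y-\hat y\|+\|\lambda(y)-\hat z\|\le12\gamma$. Along the segment, $\gamma$ thus increases by at most $6\kappa\|x'-x\|+\|z'-z\|/4$. By (b), $y$ never leaves $\B(1/30)$.
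\end{proof}

\subsection{Sensitivity of the metric}

The Euclidean condition number of $\Phi$ can be of order $\kappa^2$, and that is why Step~1 is preconditioned. Lipschitz continuity of $A$ controls $M$ only over distances of order $\kappa^{-1/2}$, whereas the basin can have diameter of order one. The next lemma shows that one preconditioner nevertheless serves the whole basin.

\begin{lemma}\label{lem:metric}
Under Assumptions~\ref{as:smooth}--\ref{as:inv}, if $(x,z)$ is admissible, then $M(y)\preceq9M(y')$ for all $y,y'\in\B(1/200)$.
\end{lemma}

\begin{proof}
Let $r(y)=c(y)-c(\hat y)-A(\hat y)(y-\hat y)$. For a unit vector $\zeta$, the Hessian of $\Phi-\zeta^\top c/5$ is positive semidefinite on $\mathcal T$ by~\eqref{key}. The gradient inequality at $\hat y$ gives $\zeta^\top r(y)\le5E(y)$. So $\|r\|\le5E$ on $\B(1/30)$.

Let $\eta=1/200$ and $y\in\B(\eta)$. Take $d$ with $d^\top M(y)d=\eta^2/\kappa$, and choose its sign so that $\nabla\Phi(y)^\top d\le0$. For $t\in[0,1]$, we have $\|A(y+td)d\|\le\|A(y)d\|+\|d\|^2$, whence $d^\top M(y+td)d\le2\eta^2/\kappa$. By~\eqref{hess} and Lemma~\ref{lem:basin}(b), the points $y+td$ stay in $\B(1/30)$ and satisfy $E\le11\eta^2/\kappa$. Consequently,
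\[
\|(A(y)-A(\hat y))d\|\le\|r(y+d)\|+\|r(y)\|+\tfrac12\|d\|^2\le61\eta^2/\kappa .
\]
By homogeneity, $\sqrt\kappa\,\|(A(y)-A(\hat y))d\|\le\frac12\|d\|_{M(y)}$ for every $d$. Hence $\frac12\|d\|_{M(y)}\le\|d\|_{M(\hat y)}\le\frac32\|d\|_{M(y)}$. Applying this to $y$ and $y'$ completes the proof.
\end{proof}

\section{Complexity of the tracking method}\label{sec:upper}

\subsection{Complexity from a warm start}

We first bound the cost of Step~1. The proof is in Appendix~\ref{app:inner}.

\begin{lemma}\label{lem:inner}
Let Assumptions~\ref{as:smooth}--\ref{as:inv} hold, let $(x,z)$ be admissible, and let $0<\eta\le10^{-3}$ and $\Lambda\ge\log(3\kappa)$. Started in $\B(\eta)$, Step~1 uses $O(\Lambda(\sqrt\kappa+\sigma^2\kappa^2/\eta^2))$ queries and ends in $\B(\eta/100)$ with probability at least $1-e^{-\Lambda}$. If $\sigma=0$, it does so surely with $O(\sqrt\kappa)$ queries.
\end{lemma}

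\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:smooth}--\ref{as:inv} hold, and let $x_0,x_1\in X$, $D=\|x_1-x_0\|$, $\alpha\in(0,R]$, and $\beta\in(0,1)$. Given $w(x_0)$, Algorithm~\ref{alg} performs $N_s=O(\kappa D/R+\log(2R/\alpha))$ stages and makes
\begin{equation}\label{upper}
O\left(\Lambda\left[\frac{\kappa D}{R}\Big(\sqrt\kappa+\frac{\sigma^2\kappa^2}{R^2}\Big)+\sqrt\kappa\log\frac{2R}\alpha+\frac{\sigma^2\kappa^2}{\alpha^2}\right]\right),\qquad\Lambda=\log\frac{3\kappa N_s}{\beta},
\end{equation}
first-order queries. With probability at least $1-\beta$, its output is within $\alpha$ of $w(x_1)$. If $\sigma=0$, this holds surely and the factor $\Lambda$ can be omitted.
\end{theorem}

\begin{proof}
Call $(y,z)$ \emph{$\eta$-good at $x$} if $\|z-z(x)\|\le\eta$ and $y\in\B_{x,z}(\eta)$. The initial pair is $\eta$-good at $x_0$. Suppose that a stage starts from an $\eta$-good pair and that Step~1 returns $y^+\in\B(\eta/100)$. By Lemma~\ref{lem:basin}(a) and~\eqref{center}, the multiplier $z^+=\lambda(y^+)$ satisfies
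\begin{equation}\label{stage}
\|(y^+,z^+)-w(x)\|\le\eta/20+\eta/9\le\eta/6 .
\end{equation}
In particular, $\|z^+-z\|\le7\eta/6$. Let $x^+\in X$ be within $\eta/(40\kappa)$ of $x$. Then $\|z^+-z(x^+)\|\le\eta/6+3\eta/40\le\eta/2$. Since $\frac1{100}+\frac6{40}+\frac7{24}<\frac12$, Lemma~\ref{lem:basin}(c) gives $y^+\in\B_{x^+,z^+}(\eta/2)$.

The new pair is thus $(\eta/2)$-good at $x^+$, which covers both updates in Step~3. By a union bound, all stages succeed with probability at least $1-\beta$, and then~\eqref{stage} gives the final accuracy. There are $O(1+\kappa D)$ stages with $\eta=10^{-3}$, after which $\eta$ decreases geometrically. Summing the costs of Lemma~\ref{lem:inner} gives~\eqref{upper}.
\end{proof}

The output is again a good pair. The method can therefore be restarted along any sequence of BSG iterates, and it supplies a high-probability version of \cite[Assumption 3.9]{GKV} for nonconvex constraints.

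\subsection{Complexity from a cold start}

\begin{corollary}\label{cor:cold}
Let Assumptions~\ref{as:smooth}--\ref{as:inv} hold, let $x_0\in X$, and let $y_0$ satisfy $r=\|G(x_0,y_0,0)\|\le R/(2\kappa)$. Then $w(x_0)$ can be computed with the guarantees of Theorem~\ref{th:upper} using $O(\Lambda[\sqrt\kappa\log(2R/\alpha)+\sigma^2\kappa^2/\alpha^2])$ queries, where now $N_s=O(\log(2R/\alpha))$.
\end{corollary}

\begin{proof}
Let $\bar r=0.55/\kappa$. By the median of means, $O(\Lambda(1+\sigma^2\kappa^2))$ queries give a vector $g_0$ within $10^{-4}/\kappa$ of $\nabla_yf_\ell(x_0,y_0)$ with probability at least $1-\beta/2$ (one query suffices if $\sigma=0$). For $t\in[0,\bar r]$, consider the objective and constraints
\[
f_\ell(x_0,y)-(1-t/\bar r)\,g_0^\top y,\qquad c(x_0,y)-(1-t/\bar r)\,c(x_0,y_0).
\]
The matrix $K$ and inequality~\eqref{key} are unchanged. Continuation gives a smooth branch $\bar w(t)$ of KKT pairs with $\|\bar w(0)-(y_0,0)\|\le10^{-4}$ and with multipliers of norm at most $0.501$. By uniqueness, $\bar w(\bar r)=w(x_0)$.

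The proofs above apply to this branch, with $t$ in the role of $x$. Indeed, they use the bounds of Assumption~\ref{as:smooth} only block by block, and they use the bound on $z(x)$ only to obtain $\|\hat z\|\le3/5$, which still holds. It remains to check that $(y_0,0)$ is $10^{-3}$-good at $t=0$. This pair is the exact solution when $g_0$ is replaced by $\nabla_yf_\ell(x_0,y_0)$. Interpolating between the two vectors is a parameter move of length at most $10^{-4}/\kappa$, so Lemma~\ref{lem:basin}(c) gives the claim. We conclude by Theorem~\ref{th:upper} with $D=\bar r$ and confidence $1-\beta/2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Statements}

In both theorems, $n=p=1$ and $z(x)=0$ for all $x$. The gradient of $f_u$ is bounded by $1$ and is $1$-Lipschitz on $X\times\R^m$. Algorithms may be randomized, may query any point, and know $c$ and $f_u$ completely. We write $f_*=\min_Xf$.

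\begin{theorem}[Warm start]\label{th:lower}
There are absolute constants $C_0,\varepsilon_0>0$ with the following property. Let $\kappa\ge C_0$, $R\ge1$, $\sigma\ge0$, $D\ge\max\{1,C_0R/\kappa\}$, and $X=[0,D]$. There exist $m$, $c$, $f_u$, and $w_0$ such that, for every algorithm making at most
\begin{equation}\label{lower}
\frac1{C_0}\,\frac{\kappa D}{R}\Big(\sqrt\kappa+\frac{\sigma^2\kappa^2}{R^2}\Big)
\end{equation}
first-order queries, there are an $f_\ell$ and an oracle for which
\begin{itemize}
\item[(a)] Assumptions~\ref{as:smooth}--\ref{as:inv} hold, $w(0)=w_0$, and $f$ is strongly convex;
\item[(b)] the output $\tilde x\in X$ satisfies $f(\tilde x)-f_*\le\varepsilon_0$ with probability at most $3/5$.
\end{itemize}
The same holds for the goal of returning a point within $R/2$ of $y(D)$. For second-order queries, both statements hold with $\sqrt\kappa$ replaced by $1$ in~\eqref{lower}.
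\end{theorem}

\begin{corollary}
Let $R=1$, $\kappa\ge C_0$, $D\ge1$, and $X=[0,D]$. Consider all problems, of any dimension $m$, that satisfy Assumptions~\ref{as:smooth}--\ref{as:inv} and $\|\nabla f_u\|\le1$. Given $w(0)$, the number of first-order queries needed to solve~\eqref{blp} to accuracy $\varepsilon_0$ with probability $2/3$ is $\Theta(\kappa^{3/2}D)$ if $\sigma=0$. In general, it is $(\kappa^{3/2}+\sigma^2\kappa^3)D$ up to a factor $O(\log(\kappa D))$.
\end{corollary}

\begin{proof}
Only the upper bound remains. Track $w(x)$ across $X$ with $\eta=\min\{10^{-3},\varepsilon_0\}$. By~\eqref{stage}, this gives the values of $f$ within $\eta/6$ on a grid of spacing $\eta/(40\kappa)$. Since $f$ is $4\kappa$-Lipschitz, the grid point with the smallest computed value is $\varepsilon_0$-optimal.
\end{proof}

\begin{theorem}[Cold start]\label{th:cold}
The constants $C_0,\varepsilon_0$ can be chosen so that the following also holds. Let $\kappa\ge C_0$, $R\ge1$, $m\ge5$, and $X=[-1,1]$. Let each query return the exact value and all exact derivatives of $f_\ell$. There exist $c$, $f_u$, and $y_0$ such that, for every algorithm making at most $\frac1{10}e^{(m-4)/512}$ queries, there is a $C^\infty$ function $f_\ell$ for which
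\begin{itemize}
\item[(a)] Assumptions~\ref{as:smooth}--\ref{as:inv} hold, $\|G(0,y_0,0)\|\le C_0R/\kappa$, $y(x)$ is affine in $x$, and $f$ is a strongly convex quadratic;
\item[(b)] the output $\tilde x\in X$ satisfies $f(\tilde x)-f_*\le\varepsilon_0$ with probability at most $3/5$.
\end{itemize}
\end{theorem}

\subsection{The hard instances}

The LL variable is $y=(q,s,v,t)$, where $q,s,t$ are scalars and $v$ is essentially a matrix. The variable $x$ drives $s$ forward at a speed of order $\kappa$. When $s$ is near the integer $k$, a force acts on the first entry of column $k$ of $v$ and spreads along that column. The force is visible only through a gate, which opens when $v$ is aligned with the columns currently in use. The last force reveals a sign $\iota$ that determines the minimizer of $f$.

\paragraph{The columns.}
Fix positive integers $J$, $T$, and $d\ge T$, and a sign $\iota\in\{-1,1\}$. The vector $v$ lies in the orthogonal sum $\R e\oplus\R^{J\times d}$, where $e$ is a unit vector and the matrices carry the Frobenius inner product. Thus $m=Jd+4$. Let $\Delta$ be the symmetric operator with
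\[
v^\top\Delta v=J^2\sum_{k=1}^d\sum_{j=1}^{J-1}(v_{jk}-v_{j+1,k})^2 .
\]
For $k\le T$, define $u_k$ and $o_k$ by $u_k^\top v=\sqrt J\,v_{1k}$ and $o_k^\top v=J^{-1/2}\sum_jv_{jk}$. Put $u_{T+1}=o_{T+1}=\iota e$. The $o_k$ are orthonormal, $\Delta o_k=0$, and $o_k^\top u_k=1$. If $r$ is supported on column $k\le T$ and $o_k^\top r=0$, then each entry of $r$ is at most the total variation of the column. By Cauchy--Schwarz,
\begin{equation}\label{poinc}
(u_k^\top r)^2\le r^\top\Delta r\qquad\text{and}\qquad\|r\|^2\le r^\top\Delta r .
\end{equation}

\paragraph{The schedules.}
Fix a $C^\infty$ function $\Theta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\Theta'>0$ on $(0,1)$. We use two choices of functions $a_1,\dots,a_{T+1}$ and $b_0,\dots,b_T$ of $s$.
\begin{itemize}
\item \emph{Moving schedule.} Let $B_0=1$, $B_{T+1}=0$, and $B_k(s)=\Theta(3(s-k)+2)$ for $1\le k\le T$. Set $b_k=B_k-B_{k+1}$ and $a_k(s)=\Theta(3(s-k)+3)\,\Theta(3(k-s)+3)$, omitting the second factor for $k\in\{T,T+1\}$.
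\item \emph{Frozen schedule.} Let $T=J=1$, $b_0=0$, and $b_1=a_1=a_2=1$.
\end{itemize}
In both cases, the $b_k$ form a partition of unity, $a_k=1$ wherever $b_k>0$ (for $k\ge1$), and at most two of the $a_k$ are nonzero at any $s$.

\paragraph{The leak.}
Let $\pi:\R\to\R$ be a $C^\infty$ function whose $C^3$ norm is less than $1/100$, and let $q_*$ minimize $q^2/2+\pi(q)$. For $\delta\in(0,1]$, let
\[
\vartheta(q)=\tau\,\Theta(2-2|q-q_*|/\delta),
\]
with $\tau>0$ small. This term keeps the gate slightly open near $q_*$, which will remove all spurious critical points.

\paragraph{The functions.}
Fix a bounded $C^\infty$ function $S$, with bounded derivatives, such that $S(r)=r$ on $[0,2]$, $0\le S'\le1$, and $|S''|\le1/16$. Let $W(v)=\varpi(\|v\|)$, where $\varpi=0$ on $[0,3]$ and $\varpi''(r)=2\Theta(r-3)$. Then $W$ is convex, and $\nabla^2W\succeq I$ for $\|v\|\ge8$. Define
\begin{align*}
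\psi&=b_0(s)+\sum_{k=1}^Tb_k(s)\,\Theta(4o_k^\top v-1),\\
\Gamma&=\Theta(4-\|v\|)\,\Theta(2\psi+\vartheta(q)),\qquad g=\Theta(3-\|v\|)\,\Theta(2\psi-1),\\
P&=8+2\sup|S|-\tfrac12\|v\|^2+\sum_{k=1}^{T+1}a_k(s)\,S(u_k^\top v),\\
F&=\tfrac12q^2+(1-b_0(s))\,\pi(q)+\tfrac12C_ss^2+\tfrac12v^\top\Delta v+W(v)-\Gamma P .
\end{align*}
Note that $P\ge0$ on the support of the gate $\Gamma$, and that $\Gamma=1$ near every point where $g>0$. Finally, let $h(v)=\frac14\sqrt{1+\|v\|^2}$, $\bar c=t+h(v)$, and $\mu=C_1/\kappa$, and set
\begin{equation}\label{inst}
c=\mu\,\bar c,\qquad f_\ell=\mu\Big[F+C_M\,\bar c-\frac{C_M}{\omega}\,g\,\sin(\omega\bar c)\Big]-\frac{xs}2 .
\end{equation}
The two terms added to $F$ vanish on the feasible set. Where $g=0$, they shift the multiplier by $C_M$, so that the curvature of the constraint masks the nonconvexity of $F$ in $K$. The following proposition is proved in Appendix~\ref{app:inst}.

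\begin{proposition}\label{prop:inst}
There are absolute constants $C_s,C_M,\omega,C_1,C_2$ with the following property. Let $J^2\le\kappa/C_2$, and let $\tau>0$ be small enough in terms of $\delta$. For either schedule, the instance~\eqref{inst} satisfies Assumptions~\ref{as:smooth}--\ref{as:inv} with $R=1$ and $X=\R$, and
\[
z(x)=0,\qquad v(x)=\sum_{k=1}^{T+1}a_k(s(x))\,(\Delta+I)^{-1}u_k,\qquad\Big|C_ss(x)-\frac x{2\mu}\Big|\le C .
\]
With the moving schedule, $y(0)=(0,0,0,-1/4)$. With the frozen schedule, $y(x)$ is affine in $x$.
\end{proposition}

We draw $\iota$ uniformly and replace $v$ by $Uv$, where $U$ is a Haar distributed orthogonal map that fixes $e$. This rotation preserves the assumptions, the constraint, and the coordinate $e^\top v$.

\subsection{The leak cannot be found}

\begin{lemma}\label{lem:leak}
Consider a randomized procedure that produces numbers $q_1,\dots,q_N$. Suppose that, for each random seed, $q_{l+1}$ depends on $\pi$ only through its values in arbitrarily small neighborhoods of $q_1,\dots,q_l$. Then there are $\pi$ as above and $\delta\in(0,1]$ such that, with probability at least $19/20$, one has $|q_l-q_*|>\delta$ for all $l$.
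\end{lemma}

\begin{proof}
Let $\epsilon=1/(20(N+1))$. We construct $\pi_0=0,\pi_1,\dots,\pi_N$ so that, under $\pi_j$, the minimizer $q_*(\pi_j)$ is among $q_1,\dots,q_j$ with probability at most $j\epsilon$.

Given $\pi_j$, continuity of measure provides a closed interval $I_j$ of positive length, centered at $q_*(\pi_j)$, that contains one of $q_1,\dots,q_j$ with probability at most $(j+1)\epsilon$. For $j=N$, this proves the lemma. For $j<N$, add to $\pi_j$ a small multiple of a smooth function supported in $I_j$ with nonzero derivative at the center. As the multiple varies, the minimizer sweeps a subinterval of $I_j$. We can thus choose $\pi_{j+1}$, within the $C^3$ bound, so that $q_*(\pi_{j+1})\in I_j$ is not an atom of the law of $q_{j+1}$ under $\pi_j$.

If $q_1,\dots,q_j$ avoid $I_j$ under $\pi_j$, then the first $j+1$ numbers are the same under $\pi_{j+1}$, and almost surely none of them equals $q_*(\pi_{j+1})$. This completes the induction.
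\end{proof}

Apply the lemma to the $q$-coordinates of the queries that an algorithm makes on the random \emph{leak-free} instance, in which $\vartheta=0$. Here $U$, $\iota$, and the oracle noise are part of the seed. The answers with and without the leak will agree whenever $|q-q_*|>\delta$. For the resulting $\pi$ and $\delta$, the two runs then coincide with probability at least $19/20$. It therefore suffices to prove the following.
\begin{quote}
$(*)$ For every $\pi$, on the leak-free instance, the runs with $\iota=1$ and $\iota=-1$ coincide with probability at least $9/10$.
\end{quote}
Indeed, suppose that no output is correct for both signs. By $(*)$, the average success probability is at most $11/20$ without the leak, and hence at most $3/5$ with it. Some fixed pair $(U,\iota)$ then gives the required instance.

\subsection{The warm start case}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
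\emph{The UL function.} Use the moving schedule, scaled to the given $R$. By Proposition~\ref{prop:inst}, if $C_0$ is large, we can take $T\ge\kappa D/(CR)$ such that the unscaled coordinate $s$ of the solution is at least $T+1$ for all $x\ge D/2$. For these $x$, one has $e^\top v(x)=\iota R$. In particular, no point is within $R/2$ of $y(D)$ for both signs. Let
\[
f_u(x,y)=\epsilon_1\big[(x/D-3/4)^2-\chi(x/D)\sin(e^\top v/R)\big],\qquad\chi(r)=\epsilon_2\,\Theta(2r-1).
\]
The absolute constants $\epsilon_1,\epsilon_2>0$ are chosen so that $|\chi''|\le1$ and the bounds on $\nabla f_u$ hold. Then
\[
f(Dr)=\epsilon_1\big[(r-3/4)^2-\iota\sin(1)\chi(r)\big].
\]
These two functions of $r$ are strongly convex, and their minimizers lie on opposite sides of $3/4$. Their $\varepsilon_0$-optimal sets are therefore disjoint for some absolute $\varepsilon_0>0$. It remains to prove $(*)$, and we return to $R=1$.

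\smallskip
\emph{The oracles.} We treat two cases.
\begin{itemize}
\item[(i)] $J=\lfloor\sqrt{\kappa/C_2}\rfloor$, the queries are exact and of first order, and $\varrho=1$.
\item[(ii)] $J=1$, so that $\Delta=0$ and $u_k=o_k$, and the queries are noisy and of second order.
\end{itemize}
In case (ii), let $F_k=-\Gamma a_kS(u_k^\top v)$. Its first two derivatives are bounded by an absolute constant $C_3$. Let $k(v)$ be the least $k\in\{1,\dots,T+1\}$ such that $o_{k'}^\top v<1/4$ for all $k\le k'\le T$. The oracle draws $\xi\sim\mathrm{Bernoulli}(\varrho)$ and, with $k=k(v)$ held fixed, returns the derivatives of
\[
f_\ell+\mu(\xi/\varrho-1)F_k,\qquad\varrho=\min\{1,C_3^2\mu^2/\sigma^2\}.
\]
(In the rotated instance, read $Uv$ for $v$. If $\sigma=0$, take $\varrho=1$.) These estimates are unbiased, with mean squared error at most $\sigma^2$. In case (i), we put $\xi=1$.

Let $J_0=\lfloor J/1024\rfloor+1$. We prove $(*)$ for $N=\lfloor TJ_0/(20\varrho)\rfloor$ queries and $d=2\cdot10^5\,TJ(N+1)$. The quantity $TJ_0/\varrho$ is at least of order $\kappa^{3/2}D$ in case (i), and at least of order $\kappa D(1+\sigma^2\kappa^2)$ in case (ii). The larger of the two gives~\eqref{lower}, and case (ii) gives the second-order statement.

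\smallskip
\emph{Blind queries.} For $i=(k-1)J_0+j\le TJ_0$ with $0\le j<J_0$, let $\mathcal C_i$ be the space of matrices supported on the first $k-1$ columns and the first $j$ entries of column $k$. If $i<TJ_0$, then $\mathcal C_{i+1}$ contains $\Delta\mathcal C_i$ and $u_1,\dots,u_k$, and $\mathcal C_i$ contains $o_1,\dots,o_{k-1}$.

Let $v_l$ be the $v$-part of query $l$, and let $i_l=\xi_1+\dots+\xi_l$. Let $k$ be the column associated with $i_l$. Call query $l+1$ \emph{blind} if $i_l<TJ_0$ and
\[
\|v_{l+1}\|>4\qquad\text{or}\qquad o_{k'}^\top Uv_{l+1}<1/4\ \text{ for all }k\le k'\le T .
\]
In the first case, $\Gamma=g=0$ near the query. In the second case, the terms of $\psi$ with index at least $k$ vanish near the query. Then $\Gamma=0$ for $s\ge k-1/3$, whereas $a_{k'}=0$ for $s\le k$ and $k'>k$. So the forces with index above $k$ play no role. If $\xi_{l+1}=0$, then only $o_1,\dots,o_{k-1}$ enter the answer, by the same argument applied to $k(Uv_{l+1})\le k$ and the removal of $F_{k(Uv_{l+1})}$.

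The answer to a blind query thus does not involve $\iota$. It depends on $U$ only through $U^\top\Delta Uv_{l+1}$ and the restriction of $U^\top$ to $\mathcal C_{i_{l+1}}$. It suffices to show that, for $\iota=1$, all queries are blind with probability at least $9/10$.

\smallskip
\emph{Revealing the rotation.} We follow the run until the first query that is not blind. After $l$ queries, we reveal $U$ on
\[
\mathcal S_l=\operatorname{span}\{e,\ v_1,\dots,v_l,\ U^\top\Delta Uv_1,\dots,U^\top\Delta Uv_l\}+U^\top\mathcal C_{i_l}.
\]
Each new piece of information is the image of a known vector under $U$ or $U^\top$. Given the past, $U$ is therefore a uniformly distributed isometry from $\mathcal S_l^\perp$ onto $(U\mathcal S_l)^\perp$. Let $Z_1,\dots,Z_N$ be independent standard Gaussian $J\times d$ matrices. We may generate the image of the component of $v_{l+1}$ in $\mathcal S_l^\perp$ as a multiple of the projection of $Z_{l+1}$ onto $(U\mathcal S_l)^\perp$. With this coupling,
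\begin{equation}\label{couple}
Uv_{l+1}\in U\mathcal S_l+\R Z_{l+1}.
\end{equation}
Let $\mathcal R\subset\R^d$ be the span of all the rows of $Z_1,\dots,Z_N$, and let $\mathcal Y$ be the space of matrices whose rows lie in $\mathcal R$. The operator $\Delta$ acts by left multiplication, so $\Delta\mathcal Y\subset\mathcal Y$. Also, $i_{l+1}=i_l+1$ in case (i) and $\Delta=0$ in case (ii). By induction and~\eqref{couple}, both $U\mathcal S_l$ and $Uv_{l+1}$ lie in $\R e+\mathcal Y+\mathcal C_{i_l}$.

\smallskip
\emph{Conclusion.} By Markov's inequality, $i_N<TJ_0$ with probability at least $19/20$. The subspace $\mathcal R$ is uniformly distributed of dimension $JN$. The product of the projections onto $\mathcal R$ and onto the first $T$ coordinates therefore has expected squared Frobenius norm $TJN/d$. So, with probability at least $19/20$, the first $T$ columns of every $Y\in\mathcal Y$ have norm at most $\|Y\|/100$.

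Suppose that both events occur, and let $i_l=(k-1)J_0+j$. Write $\bar v=Uv_{l+1}$ as the sum of a multiple of $e$, a matrix $Y\in\mathcal Y$, and an element of $\mathcal C_{i_l}$. The matrix entries of $\bar v$ outside the support of $\mathcal C_{i_l}$ are those of $Y$, so $\|\bar v\|\ge0.99\|Y\|$. For $k\le k'\le T$, it follows that
\[
o_{k'}^\top\bar v\le\sqrt{j/J}\,\|\bar v\|+\|Y\|/100\le(1/32+1/99)\|\bar v\|.
\]
This is less than $1/4$ if $\|\bar v\|\le4$. Every query is therefore blind, and $(*)$ holds.
\end{proof}

\subsection{The cold start case}

\begin{proof}[Proof of Theorem~\ref{th:cold}]
Use the frozen schedule with $d=m-4$ and $y_0=(0,0,0,-1/4)$. This point is feasible and $\|\nabla_yf_\ell(0,y_0)\|\le C\mu$, which gives the residual bound after scaling. In the scaled problem, let $f_u=\epsilon_1[x^2/2-x\sin(e^\top v/R)]$. Then $f(x)=\epsilon_1[x^2/2-\iota x\sin(1)]$, and for small $\varepsilon_0$ no point is $\varepsilon_0$-optimal for both signs.

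We prove $(*)$ with $R=1$. If $\|v\|>4$ or $o_1^\top Uv<1/4$, then $\Gamma=g=0$ near the query, and the answer depends on neither $U$ nor $\iota$. Consider the run in which all answers are computed with $\Gamma=g=0$. Its queries are independent of $U^\top o_1$, which is uniform on the unit sphere of $\R^d$. A spherical cap $\{u:u_1\ge a\}$ has measure at most $e^{-da^2/2}$ \cite[Lemma 2.2]{Ball}. Taking $a=1/16$, each query violates the condition with probability at most $e^{-d/512}$. With probability at least $9/10$, none does, and the runs for both signs coincide with this one.
\end{proof}

\section{Concluding remarks and future work}\label{sec:end}

A uniformly invertible KKT matrix can replace strong convexity when UL iterations are counted, but not when LL queries are counted. Under Assumptions~\ref{as:smooth}--\ref{as:inv}, it provides a convex basin in which $x$ can move by about $R/\kappa$. In the worst case, crossing each such basin costs as much as solving a strongly convex problem, and finding the first one is exponentially hard. Our instances have a single KKT point, but they also have approximate KKT points whose multipliers lie outside the ball of radius $R$, and the assumptions do not exclude these.

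Three questions remain open. First, our upper bound uses exact constraints. The lower bounds remain valid when $c$ and $\nabla c$ are noisy, as they may be in~\cite{GKV}, but we have not matched them in that case. Second, the noisy oracle of Theorem~\ref{th:lower} has bounded variance, but it does not obey the uniform samplewise bounds of~\cite{GKV}. Under those bounds the noise term may be smaller, while our results for $\sigma=0$ are unaffected. Third, with exact second-order queries and $R=1$, we only know that the complexity lies between the orders $\kappa D$ and $\kappa^{3/2}D$.

\appendix

\section{Lemma~\ref{lem:inner}}\label{app:inner}

\begin{proof}
Let $y_0$ be the starting point, $\delta=\eta^2/\kappa$, and $\B=\B(1/200)$. Use the inner product defined by $90M(y_0)$. By~\eqref{hess} and Lemma~\ref{lem:metric}, $\mu I\preceq\nabla^2\Phi\preceq I$ on the convex set $\B$, where in this proof $\mu=1/(810\kappa)$. Since $M\succeq I$, the gradient noise still has variance at most $\sigma^2$.

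By Lemma~\ref{lem:basin}(b), a path can leave $\B$ only at a point where $E\ge25\delta$. Let $y\in\B$ with $E(y)<25\delta$. A unit gradient step from $y$ stays in $\B$, so $\|\nabla\Phi(y)\|^2\le2E(y)$. It follows that
\begin{equation}\label{stay}
2E(y)+\|d\|^2<25\delta\quad\Longrightarrow\quad y+d\in\B\ \text{ and }\ E(y+d)\le2E(y)+\|d\|^2 .
\end{equation}

\emph{The scheme.} Let $\tau\in(0,1/5]$, $\theta=\tau\sqrt\mu$, and $\delta'=10^{-4}\delta$. Starting from $y=v=y_0$, perform $\lceil11/\theta\rceil$ iterations of
\begin{equation}\label{agd}
u=\frac{y+\theta v}{1+\theta},\qquad\bar v=(1-\theta)v+\theta u,\qquad v^+=\bar v-\frac\theta\mu\,g,\qquad y^+=u-\tau^2g .
\end{equation}
Here $g$ is the mean of $n_b=1+\lfloor8\sigma^2/(\delta'\sqrt\mu)\rfloor$ estimates of $\nabla\Phi(u)$, projected onto the ball of radius $8\sqrt\delta$ about the origin.

\emph{One iteration.} Let $V=E(y)+\frac\mu2\|v-\hat y\|^2$, so that $V_0\le2\delta$. Suppose that $y\in\B$ and $V\le3\delta$. Then $y$, $v$, and $\bar v$ are within $\sqrt{6\delta/\mu}$ of $\hat y$, and both $\|u-y\|$ and $\|y^+-u\|$ are at most $\sqrt\delta$. By~\eqref{stay}, we have $u,y^+\in\B$ and $E(u)\le7\delta$, so $\|\nabla\Phi(u)\|\le4\sqrt\delta$.

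Use the identity $\theta(\bar v-\hat y)=\theta(u-\hat y)+(1-\theta)(u-y)$. Strong convexity, the convexity of the squared norm, and smoothness give, respectively,
\begin{align*}
E(u)+\tfrac{\theta\mu}2\|u-\hat y\|^2&\le(1-\theta)E(y)+\theta\langle\nabla\Phi(u),\bar v-\hat y\rangle,\\
\tfrac\mu2\|v^+-\hat y\|^2&\le(1-\theta)\tfrac\mu2\|v-\hat y\|^2+\tfrac{\theta\mu}2\|u-\hat y\|^2-\theta\langle g,\bar v-\hat y\rangle+\tfrac{\tau^2}2\|g\|^2,\\
E(y^+)&\le E(u)-\tau^2\langle\nabla\Phi(u),g\rangle+\tfrac{\tau^4}2\|g\|^2 .
\end{align*}
Let $r=g-\nabla\Phi(u)$. Adding these inequalities and using $\langle r,g\rangle-\frac{1-\tau^2}2\|g\|^2\le\|r\|^2$, we obtain
\[
V^+\le(1-\theta)V+Z,\qquad Z=-\theta\langle r,\bar v-\hat y\rangle+\tau^2\|r\|^2 .
\]
If $\sigma=0$, then $Z=0$. With $\tau=1/5$, the final value of $V$ is at most $2e^{-11}\delta\le\delta'/2$, as required.

\emph{The noise.} Let $\varsigma^2=\sigma^2/n_b$, and condition on the past. We have $\|r\|\le12\sqrt\delta$ and $\E\|r\|^2\le\varsigma^2$. If the batch mean has an error of norm $a$, the projection moves it by at most $(a-4\sqrt\delta)_+\le a^2/(16\sqrt\delta)$. Hence $\|\E r\|\le\varsigma^2/(16\sqrt\delta)$. It follows that
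\[
|Z|\le5\tau\sqrt\delta\,\|r\|\le60\tau\delta,\qquad\E Z\le\tau\varsigma^2,\qquad\E Z^2\le25\tau^2\delta\varsigma^2 .
\]
Let $\nu=1/(60\tau\delta)$. Since $e^a\le1+a+a^2$ for $a\le1$, we get $\E e^{\nu tZ}\le e^{2\nu t\tau\varsigma^2}$ for all $t\in[0,1]$. Set $Z_i=0$ from the first index at which $V_i>3\delta$. For each $j$, Markov's inequality gives
\[
\sum_{i<j}(1-\theta)^{j-1-i}Z_i\le2\tau\varsigma^2/\theta+\delta'/4\le\delta'/2
\]
with probability at least $1-e^{-\nu\delta'/4}$. If this holds for every $j$, then by induction $V_j\le2(1-\theta)^j\delta+\delta'/2\le3\delta$ throughout. The final point lies in $\B$ and has $E\le\delta'$, so it lies in $\B(\eta/100)$.

The failure probability is at most $\lceil11/\theta\rceil\exp(-1/(2.4\cdot10^6\,\tau))$. For $\tau=1/(C\Lambda)$ with $C$ large, this is at most $e^{-\Lambda}$, because $\Lambda\ge\log(3\kappa)$. The number of queries is $\lceil11/\theta\rceil n_b=O(\Lambda(\sqrt\kappa+\sigma^2\kappa^2/\eta^2))$.
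\end{proof}

\section{Proposition~\ref{prop:inst}}\label{app:inst}

\begin{proof}
Take $\tau$ so small that the first three derivatives of $\vartheta$ are bounded by $\epsilon\delta$, where $\epsilon>0$ is a small absolute constant. Let $\bar F$ denote $F$ with $\Gamma$ replaced by $1$.

\smallskip
\emph{1) Curvature of $F$.} Consider a direction $\mathbf d=(d_q,d_s,d_v)$ and write $|d_v|^2=d_v^\top(\Delta+I)d_v$. By~\eqref{poinc}, $\sum_k(u_k^\top d_v)^2\le2|d_v|^2$. Along $\mathbf d$, the second derivative of $q^2/2+(1-b_0)\pi$ is at least $\frac34d_q^2-Cd_s^2$. That of $\sum_ka_kS(u_k^\top v)$ is at most
\[
\tfrac18|d_v|^2+C|d_s|\,|d_v|+Cd_s^2\le\tfrac14|d_v|^2+Cd_s^2 .
\]
On the support of $\Gamma$, the function $P$ is bounded, and
\begin{gather*}
|\nabla P^\top\mathbf d|\le C(|d_s|+|d_v|),\qquad|\nabla\Gamma^\top\mathbf d|\le C(\epsilon|d_q|+|d_s|+\|d_v\|),\\
|\mathbf d^\top\nabla^2\Gamma\,\mathbf d|\le C(\epsilon d_q^2+d_s^2+\|d_v\|^2).
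\end{gather*}
So the second derivative of $\Gamma P$ is at most $\frac12|d_v|^2+C(\epsilon d_q^2+d_s^2+\|d_v\|^2)$. None of these constants depends on $C_s$. For $\epsilon$ small and $C_s$ large, we conclude that
\begin{itemize}
\item $\nabla^2\bar F\succeq\frac12I$ everywhere;
\item $\nabla^2F\succeq\frac12I$ wherever $g>0$ or $\|v\|\ge8$;
\item $\mathbf d^\top\nabla^2F\,\mathbf d\ge\frac12\|\mathbf d\|^2-C_4\|d_v\|^2$ everywhere, for an absolute constant $C_4$.
\end{itemize}

\emph{2) The KKT matrix.} Change variables from $(q,s,v,t)$ to $(q,s,v,\bar c)$. The Jacobian of this change and its inverse have norm at most $2$. Under the corresponding congruence, $K/\mu$ becomes
\[
\begin{pmatrix}\Xi&k_1&0\\ k_1^\top&k_2&1\\ 0&1&0\end{pmatrix},\qquad
\Xi=\nabla^2F-\frac{C_M}\omega\sin(\omega\bar c)\nabla^2g+\big(C_M-C_M\,g\cos(\omega\bar c)+z\big)\nabla^2h,
\]
where $k_1=-C_M\cos(\omega\bar c)\nabla g$, $k_2=C_M\,\omega g\sin(\omega\bar c)$, and derivatives are taken in $(q,s,v)$.

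We have $0\preceq\nabla^2h\preceq\frac14I$. Choose $C_M$ so that $C_M\nabla^2_{vv}h\succeq C_4I$ for $\|v\|\le8$. The derivatives of $g$ are bounded by absolute constants, so we can then choose $\omega$ with $C_M\|\nabla^2g\|/\omega\le1/8$. Let $|z|\le1$. If $g>0$ or $\|v\|\ge8$, then $\Xi\succeq(\frac12-\frac18-\frac14)I=\frac18I$. At all other points $g=0$, the term $C_M\nabla^2h$ compensates for $C_4$, and again $\Xi\succeq\frac18I$.

Back substitution now shows that the displayed matrix has an inverse bounded by an absolute constant. Hence $\|K^{-1}\|\le C_1/\mu=\kappa$ for a suitable $C_1$, which is Assumption~\ref{as:inv}.

Since $\|\Delta\|\le4J^2$ and $\|u_k\|\le\sqrt J$, the second and third derivatives of the bracket in~\eqref{inst} are bounded by $CJ^2$. The first three derivatives of $\bar c$ are bounded by $C$. Assumption~\ref{as:smooth} follows when $J^2\le\kappa/C_2$ and $C_2$ is large.

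\smallskip
\emph{3) The KKT points.} A pair $(y,z)$ is a KKT point exactly when $\bar c=0$, $z=-C_M(1-g)$, and $(q,s,v)$ is a critical point of $F-xs/(2\mu)$. This function is coercive, so it has a global minimizer. Consider any of its critical points.

We first show that $2\psi+\vartheta>0$ there. This is clear if $b_0(s)>0$. If $b_0(s)=0$, the equation in $q$ reads $q+\pi'(q)=P\,\partial_q\Gamma$. For $|q-q_*|\ge\delta/2$, the left-hand side exceeds $\delta/4$ in absolute value, while the right-hand side is at most $C\epsilon\delta<\delta/4$. For $|q-q_*|<\delta/2$, the right-hand side vanishes. Thus $q=q_*$ and $\vartheta>0$.

Since $P\ge0$ on the support of $\Gamma$, the equation in $v$ has the form
\[
(\Delta+\nu I)v=\sum_k\beta_ko_k+\sum_k\theta_ku_k,\qquad\theta_k=\Gamma a_kS'(u_k^\top v)\in[0,\Gamma].
\]
Here $\nu$ is $\Gamma$ plus nonnegative contributions from $W$ and from the radial factor of $\Gamma$, both of which vanish for $\|v\|\le3$. We have $\nu>0$, because $\Gamma>0$ for $\|v\|<4$ and $\varpi'>0$ for $\|v\|>3$. The coefficients $\beta_k$ are nonnegative, and $\beta_k>0$ requires $k\le T$, $b_k>0$, and $o_k^\top v<1/2$.

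Multiplying the equation by $o_k^\top$ gives $\nu\,o_k^\top v=\beta_k+\theta_k$. Whether or not $\beta_k$ vanishes, it follows that $0\le o_k^\top v\le1$. Moreover,
\[
v=\sum_{k:\,a_k>0}\big[(o_k^\top v)\,o_k+\theta_kr_k\big],\qquad r_k=(\Delta+\nu I)^{-1}(u_k-o_k).
\]
Here $r_{T+1}=0$. For $k\le T$, the vector $r_k$ is supported on column $k$ and is orthogonal to $o_k$. By~\eqref{poinc}, $r_k^\top\Delta r_k\le u_k^\top r_k\le(r_k^\top\Delta r_k)^{1/2}$, so $0\le u_k^\top r_k\le1$ and $\|r_k\|\le1$.

The sum has at most two terms. Hence $\|v\|\le2$ and $0\le u_k^\top v\le2$, which gives $\nu=\Gamma$ and $\theta_k=\Gamma a_k$. Then $o_k^\top v\ge a_k=1$ whenever $k\ge1$ and $b_k>0$. We conclude that all $\beta_k$ vanish, that $\psi=g=1$ and $z=0$, and that $v=\sum_ka_k(\Delta+I)^{-1}u_k$.

In particular, $F=\bar F$ near every critical point. Since $\bar F$ is strongly convex, the critical point is unique, and Assumption~\ref{as:unique} holds. The estimate on $s(x)$ follows because $\partial_s\bar F-C_ss$ is bounded by an absolute constant. With the moving schedule, the origin is critical for $\bar F$, which gives $y(0)$. With the frozen schedule, $s(x)=x/(2\mu C_s)$ and the other coordinates do not depend on $x$.
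\end{proof}

\end{document}
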